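# A Short Unconditional Proof of the $2K\ln N$ Bound for Efficient Probabilistic Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using ideas from traitor tracing, Laarhoven argued in 2013 that $T\sim 2K\ln N$ non-adaptive tests let an efficient score-based decoder find $K=N^{o(1)}$ defectives among $N$ items. His argument assumes Gaussian scores, and the rigorous efficient schemes that later passed this constant rely on spatial coupling. We give a half-page proof that needs neither. We score prefixes of item labels instead of items, and the analysis reduces to telescoping products, one binomial tail bound and a union bound. Labels with four digits give $T<1.89K\ln N$ for large $N$. Longer labels give the optimal $T\sim K\log_2N$, with decoding time $N^{o(1)}$.

## I. INTRODUCTION

### A. Group testing

A laboratory holds $N$ samples, at most $K$ of which are infected. It may mix any set of samples and test the mixture, and the result is positive exactly when the mixture contains an infected, or *defective*, sample. The problem of finding the defectives with few such tests goes back to Dorfman [1]. We consider the non-adaptive version, in which all $T$ tests are chosen in advance and a small probability of error is allowed. Unless stated otherwise, $K=N^{o(1)}$.

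*a) Exhaustive decoding:* Counting outcomes shows that about $K\log_2N\approx1.44K\ln N$ tests are needed. For fixed $K$, Sebő [2] showed that this many suffice. The natural decoder searches through all $K$-subsets, which takes superpolynomial time once $K$ grows.

*b) Elementary efficient decoding:* Chan et al. [3] discard every item that occurs in a negative test, and use $eK\ln N$ tests. Log-likelihood scores [4], [5] and designs with nearly constant column weight [6] lower the constant to $1/(\ln 2)^2\approx2.08$. The splitting schemes of [7], [8] decode in sublinear time, and Wang et al. [9] brought them to the same constant. None of these results reaches $2$ for large $K=N^{o(1)}$.

*c) Spatial coupling:* Coja-Oghlan et al. [10] attained the optimal number of tests in polynomial time for $K=N^\theta$, for every fixed $0<\theta<1$. The simplest version of their argument that we know of is the recent one in [11], which also covers threshold tests. Items and tests are arranged in a ring of compartments. A seed is decoded from extra tests, a large deviations analysis carries an approximate solution around the ring, and graph expansion is used to control and repair the errors. To our knowledge, this is so far the only rigorous route to an efficient scheme with constant at most $2$ when $K$ is a very small power of $N$.

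### B. Schemes from traitor tracing

Tardos [12] traces colluding pirates by adding up a score for each user and accusing the users with high totals. Laarhoven [13] carried this method over to group testing, with the score functions of Oosterwijk et al. [14]. His main result is that $T\sim2K\ln N$ tests suffice for efficient decoding. It is derived from a general bound [13, Thm. 1] which assumes that the total scores are exactly Gaussian.

This assumption cannot simply be dropped. As Laarhoven later showed [15, Cor. 1], for large $K$ a decoder that judges each item separately on a Bernoulli test matrix needs about $2.08K\ln N$ tests. An unconditional proof of the bound must therefore modify the scheme.

### C. Contributions

We prove the bound without the Gaussian assumption, for every $K=N^{o(1)}$ and every set of at most $K$ defectives. Each item gets a label with $L$ digits, and a score-based decoder recovers the defective labels one digit at a time, always from the same tests. Theorem 2 gives explicit parameters for all $N$, $K$ and $L$, with the following consequences.

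- For $L=4$: $T\sim(8/\ln 70)K\ln N<1.89K\ln N$.
- For slowly growing $L$: $T\sim K\log_2N$.

The proof cites no other result. Compared with [10], [11], it has no seed, no concentration estimates for degrees or compartments, no approximate recovery, no expansion argument and no cleaning phase. Those papers remain stronger for $K=N^\theta$ with fixed $\theta$, a range outside the non-adaptive asymptotics of [13].

The ingredients have earlier sources. The prefix tree comes from [7], [8], where each level has its own tests. Writing one input as the maximum of several virtual inputs, which are decoded in turn, is rate splitting for multiple-access channels [16]. Setting aside tests that are already explained appears in [17] and [10], and the score $-\infty$ is from [13, Sect. III-B]. What we believe to be new is their combination, with parameters that make the analysis telescope.

Sect. II describes the two schemes, and Sect. III contains the main proof. For completeness, these sections also prove the non-adaptive result of [13] in its original conditional form. Sects. IV and V treat three further models, and Sect. VI states what is not covered.

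## II. SCORE-BASED GROUP TESTING

We index items by $j$ and tests by $i$. We put $X_{j,i}=1$ if test $i$ contains item $j$ and $X_{j,i}=0$ otherwise, and $y_i\in\{0,1\}$ is the outcome of test $i$. The defective set is fixed and the tests are random.

### A. Scoring items

In the scheme of [13], the bits $X_{j,i}$ are independent and equal $1$ with probability $p$. Given a score function $h$ and a threshold $Z$, item $j$ is marked if $S_j=\sum_i h(X_{j,i},y_i)>Z$.

Let $\mu<\tilde\mu$ be the mean scores per test of a non-defective and a defective item, and let $\sigma^2,\tilde\sigma^2$ be the variances. If the totals are Gaussian, then for all $t\ge0$,

$$
\begin{aligned}
P(S_j>\mu T+t)&\le e^{-t^2/(2\sigma^2T)} &&(j\text{ non-defective}),\\
P(S_j\le\tilde\mu T-t)&\le e^{-t^2/(2\tilde\sigma^2T)} &&(j\text{ defective}).
\end{aligned}\tag{1}
$$

The next statement therefore contains [13, Thm. 1]. Its proof is the standard one, and we claim no novelty for it.

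**Theorem 1.** *Suppose that (1) holds for some $\sigma,\tilde\sigma>0$. Put $a=\sigma\sqrt{\ln(N/\varepsilon_1)}$ and $b=\tilde\sigma\sqrt{\ln(K/\varepsilon_2)}$, and let*

$$
T\ge\frac{2(a+b)^2}{(\tilde\mu-\mu)^2},\qquad Z=\frac{a\tilde\mu+b\mu}{a+b}\,T.
$$

*Then each non-defective is marked with probability at most $\varepsilon_1/N$, and each defective is missed with probability at most $\varepsilon_2/K$. In particular, false positives and false negatives occur with probability at most $\varepsilon_1$ and $\varepsilon_2$ respectively.*

*Proof.* Since $(\tilde\mu-\mu)T/(a+b)\ge\sqrt{2T}$, we have $Z-\mu T\ge a\sqrt{2T}$ and $\tilde\mu T-Z\ge b\sqrt{2T}$. Apply (1) and sum over the items. ∎

All of the difficulty thus lies in the hypothesis (1). The following scheme lets us avoid it.

### B. Scoring prefixes

Take integers $B_1,\dots,B_L$ whose product is at least $N$, and give the items distinct labels in $\{1,\dots,B_1\}\times\dots\times\{1,\dots,B_L\}$. The prefixes of these labels are the *nodes* of a tree. Its root is the empty prefix, and its leaves, at depth $L$, are the items. We use the score function

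$$
h(0,y)=0,\qquad h(1,1)=1,\qquad h(1,0)=-\infty.
$$

Given probabilities $p_1,\dots,p_L$ and a threshold $Z$, the scheme is shown in Fig. 1.

> **Building the tests.**
> - Each test $i$ *selects* each node $v$ of depth $\ell\ge1$ with probability $p_\ell$, all choices being independent. Let $U_{v,i}$ be the indicator of this choice.
> - A test contains an item if it selects at least one prefix of the item's label.
>
> **Decoding.** At the start, the root is accepted and $\mathcal O=\{1,\dots,T\}$. For $\ell=1,\dots,L$:
> - For each child $v$ of an accepted node of depth $\ell-1$, compute $S_v=\sum_{i\in\mathcal O}h(U_{v,i},y_i)$.
> - Accept the children with $S_v\ge Z$. Abort if there are more than $K$ of them.
> - Delete from $\mathcal O$ every test that selects a newly accepted node.
>
> Output the accepted leaves.

*Fig. 1. The prefix scheme. All tests are fixed before any outcome is seen.*

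Each round deletes positive tests that have been explained. The remaining tests are then more often negative, so a wrong prefix is exposed more easily and later digits can range over larger alphabets.

## III. TRADITIONAL GROUP TESTING

### A. The main theorem

For $\ell=1,\dots,L$, put

$$
n_\ell=2L-\ell+1,\qquad p_\ell=\frac1{Kn_\ell},\qquad \rho_\ell=1-\frac L{n_\ell}.
$$

As $n_\ell$ runs from $2L$ down to $L+1$, we have

$$
\prod_{\ell=1}^L\frac1{\rho_\ell}=\frac{2L}{L}\cdot\frac{2L-1}{L-1}\cdots\frac{L+1}{1}=\binom{2L}{L}.\tag{2}
$$

**Theorem 2.** *Let $N,K,L$ be positive integers, let $0<\varepsilon<1$, and put $\lambda=\ln(2KL/\varepsilon)$. Choose*

$$
Z=\left\lceil\frac{\ln N+L\lambda}{\ln\binom{2L}{L}}\right\rceil,\qquad
B_\ell=\left\lceil e^{-\lambda}\rho_\ell^{-Z}\right\rceil,\qquad
T=\left\lceil2KL\big(\sqrt Z+\sqrt\lambda\big)^2\right\rceil.
$$

*For every set of at most $K$ defectives, the scheme of Fig. 1 outputs exactly that set with probability at least $1-\varepsilon$.*

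*Proof.* By (2), $\prod_\ell B_\ell\ge e^{-L\lambda}\binom{2L}{L}^Z\ge N$, so there are enough labels. If there are no defectives, all tests are negative and the output is empty. Assume there is at least one.

Call a node *defective* if it is a prefix of a defective item's label. Each depth has at most $K$ defective nodes, and a test is positive exactly when it selects a defective node. Call a test *$\ell$-open* if it selects no defective node of depth less than $\ell$.

A test avoids all defective nodes of depth $k$ with probability at least $1-Kp_k=(n_k-1)/n_k$, independently for different $k$. Products of these fractions telescope, so

$$
P(\text{the test is $\ell$-open})\ge\frac{n_\ell}{2L},\tag{3}
$$

$$
P(\text{the test selects no defective node of depth}\ge\ell)\ge\frac{L}{n_\ell}=1-\rho_\ell.\tag{4}
$$

For a node $v$ of depth $\ell\ge1$, let $I_v$ be the set of $\ell$-open tests that select $v$. Say that $v$ *passes* if $|I_v|\ge Z$ and all tests in $I_v$ are positive. This definition does not refer to the decoder's decisions.

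*A non-defective node $v$ passes with probability at most $\rho_\ell^Z$.* The set $I_v$ is independent of the selections of defective nodes of depth at least $\ell$. Given $I_v$, its tests are therefore positive independently, each with probability at most $\rho_\ell$ by (4). Passing requires that there are at least $Z$ of them and that all are positive.

*A defective node $v$ fails to pass with probability at most $e^{-\lambda}$.* All tests in $I_v$ are positive. By (3), $|I_v|$ is binomial with mean

$$
m\ge T\cdot\frac{n_\ell}{2L}\cdot p_\ell=\frac T{2KL}\ge\big(\sqrt Z+\sqrt\lambda\big)^2.
$$

With $s=\sqrt{Z/m}<1$, Markov's inequality and $x\le e^{x-1}$ give

$$
P(|I_v|<Z)\le s^{-Z}\,\mathbb E\big[s^{|I_v|}\big]\le e^{Z(1/s-1)-m(1-s)}=e^{-(\sqrt m-\sqrt Z)^2}\le e^{-\lambda}.
$$

Every defective node of depth $\ell-1$ has a defective child. Hence at most $K(B_\ell-1)\le Ke^{-\lambda}\rho_\ell^{-Z}$ non-defective nodes of depth $\ell$ have a defective parent. By a union bound, with probability at least $1-2KLe^{-\lambda}=1-\varepsilon$, each child of a defective node passes if and only if it is defective.

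On this event the decoder is correct, by induction on $\ell$. If it has accepted exactly the defective nodes of depth less than $\ell$, then $\mathcal O$ is the set of $\ell$-open tests. It then scores the children of the defective nodes of depth $\ell-1$, and $S_v\ge Z$ says precisely that $v$ passes. So it accepts exactly the defective nodes of depth $\ell$. ∎

Taking $\varepsilon=\min(\varepsilon_1,\varepsilon_2)$ bounds the probabilities of false positives and false negatives by $\varepsilon_1$ and $\varepsilon_2$, as in [13].

The design uses at most $LNT$ independent biased bits. Since $1/\rho_\ell\le L+1$, the decoder runs in time

$$
O\Big(KT\sum_\ell B_\ell\Big)=O\big(KTL(L+1)^Z\big),\tag{5}
$$

where reading one stored bit $U_{v,i}$ counts as one step.

### B. Choosing the depth $L$

**Corollary 1.** *Suppose that $N\to\infty$ and $K/\varepsilon=N^{o(1)}$.*

1. *For $L=4$, the scheme uses $T\sim(8/\ln70)K\ln N<1.89K\ln N$ tests and decodes in time $O(N^{0.38})$.*
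2. *For $L=\big\lfloor\sqrt{\ln N/\ln(2K/\varepsilon)}\big\rfloor$, it uses $T\sim K\log_2N$ tests and decodes in time $N^{o(1)}$.*

*Proof.* In both cases $L\lambda=o(\ln N)$. Since $\ln\binom{2L}{L}\le2L\ln2$, it follows that $Z\sim\ln N/\ln\binom{2L}{L}$ and $\lambda=o(Z)$. Therefore

$$
T\sim\frac{2L}{\ln\binom{2L}{L}}\,K\ln N.\tag{6}
$$

In the first case $\binom84=70$, and (5) is $N^{\ln5/\ln70+o(1)}$. In the second case $L\to\infty$, so $\ln\binom{2L}{L}\sim2L\ln2$ and $Z\ln(L+1)=o(\ln N)$. ∎

The first part proves the bound of [13] unconditionally. The second is optimal for fixed $\varepsilon$, because any scheme needs $2^T\ge(1-\varepsilon)\binom NK$. Wang et al. [9] ask how far the constant $1/(\ln2)^2$ can be lowered under sublinear decoding. For $K=N^{o(1)}$, the answer is thus $1/\ln2$.

### C. The original scheme under the Gaussian assumption

We also recover the constant $2$ for the scheme of Sect. II-A, with exactly $K$ defectives. Nothing above depends on this computation. With $q=1-(1-p)^K$, the score function of [13], [14] can be written as

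$$
h(x,y)=\frac{(x-p)(y-q)}{(1-p)q}.
$$

For a non-defective item, $x$ and $y$ are independent bits with means $p$ and $q$. Let $\mathbb E$ refer to this law. For a defective item, the pairs $(0,0),(0,1),(1,0),(1,1)$ have probabilities $1-q,\ q-p,\ 0,\ p$, so the likelihood ratio is $1+h$. This ratio is at most $1/q$ when $p+q\le1$. Hence $\mu=0$ and

$$
\tilde\mu=\mathbb E[h(1+h)]=\sigma^2=\frac{p(1-q)}{(1-p)q},\qquad
\tilde\sigma^2\le\mathbb E[h^2(1+h)]\le\frac{\sigma^2}q.
$$

Fix $\varepsilon_1,\varepsilon_2$, so that $\eta=\sqrt{\ln(K/\varepsilon_2)/\ln(N/\varepsilon_1)}\to0$, and take $p=\eta/K$. Then $q\sim\eta$, $\sigma^2\sim1/K$ and $b/a\le\eta/\sqrt q\to0$. The length required by Theorem 1 is therefore asymptotic to $2K\ln N$.

## IV. NOISY GROUP TESTING

In the additive model, each test without defectives is independently reported positive with a fixed probability $r$. Under the Gaussian assumption, [13] lists $T\sim2K\ln N/(1-\sqrt{2r})$, which is meaningful for $r<\frac12$.

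Only one estimate in the proof of Theorem 2 changes. For non-defective $v$, a test in $I_v$ is now positive with probability at most $1-(1-r)L/n_\ell$. We take this as the new $\rho_\ell$, and replace $\binom{2L}{L}$ by

$$
\prod_{\ell=1}^L\frac1{\rho_\ell}=\prod_{k=1}^L\frac{L+k}{rL+k}.
$$

The logarithm of this product, divided by $L$, is a Riemann sum. Letting $L$ grow as in Corollary 1, formula (6) becomes $T\sim2K\ln N/g(r)$, where

$$
g(r)=\int_0^1\ln\frac{1+t}{r+t}\,dt=2\ln2-\ln(1+r)-r\ln(1+1/r).
$$

Since $\ln(1+x)\le\min(x,\sqrt x)$, we have $g(r)\ge2\ln2-r-\sqrt r$. For $0<r<\frac12$ this exceeds $1-\sqrt{2r}$, because $r-(\sqrt2-1)\sqrt r<0.21<2\ln2-1$. So this bound of [13] also holds unconditionally.

## V. THRESHOLD GROUP TESTING

In two of the threshold models of [13], no tree is needed. Suppose there are exactly $K$ defectives. In the scheme of Sect. II-A, take $p=\frac12$, and score $+1$ if $x=y$ and $-1$ otherwise, so that $\mu=0$.

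By Hoeffding's inequality [18], a sum of $T$ independent variables in $[-1,1]$ deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/(2T)}$. Thus (1) holds with $\sigma=\tilde\sigma=1$, and Theorem 1 gives $T\sim2\ln N/\tilde\mu^2$ unconditionally. The resulting constants agree with the capacities computed in [15].

### A. Majority model

Here $K$ is odd, and a test is positive when it contains a majority of the defectives. If the other $K-1$ defectives split evenly, a given defective scores $+1$. Otherwise its score has mean zero. Hence

$$
\tilde\mu=2^{1-K}\binom{K-1}{(K-1)/2}\sim\sqrt{\frac2{\pi K}},
$$

and $T\sim\pi K\ln N$ as $K\to\infty$.

### B. Linear model

Here a test with $\beta$ defectives is positive with probability $\beta/K$. Equivalently, $y_i$ copies $X_{j,i}$ for a uniformly random defective $j$. Hence $\tilde\mu=1/K$ and $T\sim2K^2\ln N$.

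## VI. CONCLUSION

Scoring prefixes on a shared set of tests gives an elementary, unconditional proof that $2K\ln N$ tests, and even $(1+o(1))K\log_2N$ tests, suffice for efficient non-adaptive group testing when $K=N^{o(1)}$.

We have not revisited the conditional adaptive theorem [13, Thm. 2]. In the traditional model, binary search already needs fewer than $2K\ln N$ tests for every $K$ and large $N$. We have also not treated the dilution and Bernoulli gap models. For the latter, [15] shows that the constant in [13] is unattainable by that paper's scheme.

Our proof pays $\lambda\approx\ln K$ per digit so that no error occurs at any depth. It would be interesting to know whether a prefix scheme that tolerates a few errors can reach the optimal length for $K=N^\theta$ with a similarly short proof.
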